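# Stein's Paradox under Finite Variance Alone: Three Observations and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known improvements on the sample mean rely on a known or symmetric noise law, on control of higher moments, or on asymptotics. We ask whether one estimator can have smaller mean squared error for every finite-variance distribution whose covariance is sufficiently spread out, and we show that it can. For distributions on $\mathbb R^d$ with covariance proportional to the identity, such an estimator exists if and only if $d\ge3$ and there are at least three observations. In a general Hilbert space, three observations suffice on every class whose effective dimension is bounded below by a number greater than $7/3$. As the effective dimension grows, a closed-form estimator with no tuning parameter attains the gain of oracle linear shrinkage, up to block rounding, uniformly over means and noise laws. It weights each block of data by its alignment with the held-out blocks. This cancels a skewness term that makes the plug-in James–Stein estimator fail in every dimension.

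## 1 Introduction

The inadmissibility of the sample mean is a basic fact of multivariate statistics. For Gaussian data in three or more dimensions, shrinking toward a fixed point lowers the mean squared error at every value of the mean (Stein 1956; James and Stein 1961). The phenomenon extends to other noise laws when the estimator may use the law, its symmetry, or bounds on its moments. Shrinkage is also applied to kernel embeddings and second-moment matrices, where such information is rarely available.

The unresolved question is whether that information is needed. For each distribution, some multiple of the sample mean improves on it, but the multiplier depends on the distribution. Estimating it adds an error, and the available gain vanishes as the mean moves away from the shrinkage target. An oracle inequality with an additive remainder therefore does not give domination.

There are two obstacles. Under skewed noise, the estimated variance is correlated with the sample mean. This can cost order $1/\|\mu\|$, whereas the gain has order $1/\|\mu\|^2$. In addition, the squared length of the shrinkage step involves fourth moments, which may be infinite.

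Our starting point is the analysis of residual-network expansion by Zhang et al. (2026). They assess a direction found on training data through its inner product with an independent test average. The mean and variance of this alignment depend only on second moments. We turn the alignment into a weight: the data are split into three blocks, and each block mean is weighted by its alignment with the other two. The skewness term then cancels algebraically. Every remaining error contains a product of two independent blocks, so second moments control it.

This settles the problem in large effective dimension. To reach dimension three, we construct a second direction whose expected alignment with an independent test gradient is nonnegative for every distribution. The proof applies the divergence theorem to the triangle formed by two training points and one test point. It takes the place of Gaussian integration by parts.

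**Contributions.** ❶ We give a closed-form estimator that dominates the sample mean under finite variance in large effective dimension and approaches the oracle gain. ❷ We extend domination to effective dimension above $7/3$ with three observations. With more observations, it suffices that a fixed fraction of the variance lies outside the two leading principal directions. ❸ For isotropic noise of unknown law, we determine all dimensions and sample sizes at which strict domination is possible.

## 2 Related Work

Beyond the Gaussian case, James and Stein (1961) and Shinozaki (1984) obtain domination using known variances and information on fourth moments, while Brown (1966) and Evans and Stark (1996) treat a fixed error law. Bock (1975) identifies the condition $\operatorname{tr}\Sigma>2\|\Sigma\|$ for spherical shrinkage of Gaussian data with known covariance. Cellier, Fourdrinier, and Robert (1989) allow an unknown law, but require elliptical symmetry. Fathi et al. (2022) study high-dimensional non-Gaussian shrinkage through Stein kernels and zero-bias distributions. Closest to our question are the nonparametric shrinkage estimators of Wang et al. (2014), Muandet et al. (2016), and Utpala and Sriperumbudur (2024). For general distributions, their data-driven guarantees are asymptotic or contain additive remainders. We know of no earlier domination theorem over a class defined only by the shape of the covariance. Some restriction is needed, because the sample mean is admissible in the unrestricted nonparametric model (Meeden, Ghosh, and Vardeman 1985). Cross inner products have long been used to estimate $\|\mu\|^2$ in testing (Chen and Qin 2010; Blanchard and Fermanian 2021). Our proofs also use two classical geometric ingredients: the inertia tensor $(\operatorname{tr}S)I-S$, and the subharmonicity of $\log\|x\|$ on every affine plane.

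## 3 Assumptions and Notation

### 3.1 Basic Assumptions

**Assumption 1 (Independent sampling and finite variance).** The observations $\xi_1,\dots,\xi_n$ are i.i.d. from a law $P$ on a real separable Hilbert space, with mean $\mu$ and covariance $\Sigma$ satisfying $0<\operatorname{tr}\Sigma<\infty$.

Assumption 1 holds throughout, and $P$, $\mu$ and $\Sigma$ are unknown. The risk of an estimator is $\mathcal R(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2$. The sample mean $\bar\xi$ has risk $\tau_n=\operatorname{tr}\Sigma/n$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.2 Key Shrinkage Quantities

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Define the effective dimension, the residual variance fraction, and the oracle gain by

$$
d_{\rm eff}=\frac{\operatorname{tr}\Sigma}{\lambda_1},\qquad
\gamma(P)=1-\frac{\lambda_1+\lambda_2}{\operatorname{tr}\Sigma},\qquad
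\Delta_n=\frac{\tau_n^2}{\tau_n+\|\mu\|^2}.
$$

The best deterministic multiple of $\bar\xi$, chosen with knowledge of $P$, has risk $\tau_n-\Delta_n$.

For $3\le m\le n$, let $X_1,\dots,X_m$ be the means of disjoint blocks of $k=\lfloor n/m\rfloor$ observations. Our estimators subtract from $\bar\xi$ a combination of three directions.

**The alignment direction.** Put $\bar X=(X_1+X_2+X_3)/3$. For $\{i,j,l\}=\{1,2,3\}$, let

$$
A_i=\Big\langle X_i,\frac{X_j+X_l}{2}\Big\rangle,\qquad
\hat\tau=\frac16\sum_{i=1}^3\|X_i-\bar X\|^2 .
$$

With the convention $0/0=0$, define

$$
s_{\rm al}=\frac{\hat\tau\,\bar X-\frac13\sum_{i=1}^3A_i\,(X_i-\bar X)}
{\hat\tau+\max_{i<j\le3}|\langle X_i,X_j\rangle|}. \tag{1}
$$

**The triangle direction.** For linearly independent $x,x'$, let $\theta$ be the angle between them, and let $p$ be the point nearest the origin on the line through them. Define

$$
\psi(x,x')=\theta\,\|x-x'\|\,\frac{p}{\|p\|},\qquad s_\triangle=\psi(X_1,X_2). \tag{2}
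$$

Set $\psi(x,x')=0$ for linearly dependent vectors.

**The outlier direction.** For an integer $L\ge8$, define

$$
s_{\rm out}=X_1\,\mathbf 1\{\|X_1\|>L\max(\|X_2\|,\|X_3\|)\}. \tag{3}
$$

Appendix C also uses a version of (3) with more blocks.

## 4 Main Results

### 4.1 Main Theorems

The first result uses only the alignment direction.

**Theorem 1 (Oracle gain under finite variance).** There is an absolute constant $C$ with the following property. Let $n\ge3$, $m=3$, $k=\lfloor n/3\rfloor$, and

$$
\hat\mu_{\rm al}=\bar\xi-\frac{3k}{n}\,s_{\rm al}.
$$

For every $P$ with $d_{\rm eff}>C^2$,

$$
\mathcal R(\hat\mu_{\rm al})\le\tau_n-\frac{3k}{n}\Big(1-\frac{C}{\sqrt{d_{\rm eff}}}\Big)\Delta_n<\tau_n .
$$

The error is a fraction of the gain, so domination holds however large $\|\mu\|$ is.

The benchmark $\Delta_n$ is also the right one. For $P=N(\mu,\sigma^2I_d)$ and the prior $\mu\sim N(0,(v/d)I_d)$, the Bayes risk is $\tau_n-\tau_n^2/(\tau_n+v)$. By Jensen's inequality, no estimator gains more than $\Delta_n$ on average, at any scale $v$.

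The next result combines the three directions to reach low dimensions.

**Theorem 2 (Distribution-free domination).**

(a) For every $r>7/3$ there is $c_r>0$ such that, for every $n\ge3$, an estimator depending only on $(n,r)$ satisfies

$$
\mathcal R(\hat\mu)\le\tau_n-c_r\Delta_n\qquad\text{for every }P\text{ with }d_{\rm eff}\ge r .
$$

(b) For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for every $n\ge C\gamma^{-2}$, an estimator depending only on $(n,\gamma)$ satisfies

$$
\mathcal R(\hat\mu)\le\tau_n-c_\gamma\Delta_n\qquad\text{for every }P\text{ with }\gamma(P)\ge\gamma .
$$

Since $\gamma(P)\ge1-2/d_{\rm eff}$, part (b) covers every class $d_{\rm eff}\ge r>2$, which is Bock's Gaussian range. More generally, $\gamma(P)>0$ exactly when $\Sigma$ has rank at least three.

Let $\mathcal I_d$ be the class of all laws on $\mathbb R^d$ whose covariance is a positive multiple of the identity.

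**Theorem 3 (Exact threshold for isotropic noise).** An estimator with $\mathcal R(\hat\mu)<\mathcal R(\bar\xi)$ for every $P\in\mathcal I_d$ exists if and only if

$$
d\ge3\quad\text{and}\quad n\ge3 .
$$

For $n\le2$ and every $d$, the only estimator with $\mathcal R(\hat\mu)\le\mathcal R(\bar\xi)$ throughout $\mathcal I_d$ is $\bar\xi$ itself.

For isotropic Gaussian data of unknown variance, two observations already suffice. An unknown noise law thus raises the required sample size by exactly one.

### 4.2 The Role of Skewness and Tails

For a square-integrable direction $s$ computed from the sample, and an independent test point $\xi_{n+1}$,

$$
\mathcal R(\bar\xi-s)=\tau_n-2\,\mathbb E\langle s,\bar\xi-\xi_{n+1}\rangle+\mathbb E\|s\|^2 .
$$

The vector $\bar\xi-\xi_{n+1}$ is the test gradient of half the squared loss. Domination requires its expected alignment with $s$ to pay for the squared length of $s$.

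Let $S$ be the scatter operator of the three block means. For large $\|\mu\|$, scalar shrinkage moves along $(\operatorname{tr}S)\mu$, while the weights $A_i$ in (1) change this to $((\operatorname{tr}S)I-S)\mu$. For a single deviation $y$,

$$
(\|y\|^2I-y\otimes y)\,y=0 .
$$

The third-moment term therefore disappears for every noise law.

In low dimension, the three directions cover different distributions. The triangle direction has positive expected alignment when the bulk of the law is three-dimensional. Otherwise, the covariance condition forces rare large values to carry part of the variance. The outlier direction exploits these when $\|\mu\|$ is moderate, and the alignment direction exploits them when $\|\mu\|$ is large.

## 5 Examples

### 5.1 Failure of Plug-in James–Stein Shrinkage

**Proposition 4.** Fix $d\ge1$, $n\ge2$ and $a>0$. Let $\hat\tau_n=\operatorname{tr}\hat\Sigma/n$, where $\hat\Sigma$ is the unbiased sample covariance. For some boundedly supported $P\in\mathcal I_d$, the estimator $(1-a\hat\tau_n/\|\bar\xi\|^2)_+\bar\xi$ has larger risk than $\bar\xi$.

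*Proof.* Let the noise have i.i.d. bounded centered coordinates with third moment $m_3<0$, and take $\mu=ue_1$. As $u\to\infty$, the shrinkage step equals $a\hat\tau_ne_1/u+O(u^{-2})$, uniformly over samples. In one coordinate, the covariance of the sample mean and the unbiased sample variance is $m_3/n$. The risk is therefore

$$
\tau_n+\frac{2a|m_3|}{n^2u}+O(u^{-2}),
$$

which exceeds $\tau_n$ for large $u$. ∎

### 5.2 Kernel Mean Embeddings

Let $\xi_i=\mathsf k(Z_i,\cdot)$ lie in a separable reproducing kernel Hilbert space, with $\mathbb E\,\mathsf k(Z,Z)<\infty$. Each of our directions is a linear combination of the observations, with coefficients determined by their Gram matrix. Theorems 1 and 2 therefore give computable estimators that strictly dominate the empirical kernel mean, under the stated conditions on the feature covariance.

## 6 Conclusion

Stein's phenomenon requires no symmetry, no higher moments, and no knowledge of the noise law. Held-out alignment weights give the oracle gain in large effective dimension. For isotropic noise, three dimensions and three observations are necessary and sufficient for strict domination. We have not optimized the constants, and the proof of Theorem 2 gives a very small fraction of the oracle gain. Whether three observations suffice on the classes $d_{\rm eff}\ge r$ with $2<r\le7/3$ remains open.

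## References

- Blanchard, G., and Fermanian, J.-B. 2021. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
- Blyth, C. R. 1951. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.
- Bock, M. E. 1975. Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3.
- Brown, L. D. 1966. On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37.
- Cellier, D., Fourdrinier, D., and Robert, C. 1989. Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.* 29.
- Chen, S. X., and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.
- Evans, S. N., and Stark, P. B. 1996. Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. *Ann. Statist.* 24.
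- Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. 2022. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50.
- James, W., and Stein, C. 1961. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium* 1.
- Meeden, G., Ghosh, M., and Vardeman, S. 1985. Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* 13.
- Muandet, K., Sriperumbudur, B., Fukumizu, K., Gretton, A., and Schölkopf, B. 2016. Kernel mean shrinkage estimators. *JMLR* 17.
- Shinozaki, N. 1984. Simultaneous estimation of location parameters under quadratic loss. *Ann. Statist.* 12.
- Stein, C. 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symposium* 1.
- Utpala, S., and Sriperumbudur, B. 2024. Shrinkage estimation of higher-order Bochner integrals. *Bernoulli* 30.
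- Wang, C., Tong, T., Cao, L., and Miao, B. 2014. Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* 125.
- Zhang, J., Liu, Z., Yan, Z., Zhang, Y., Tan, G., Liu, F., and Cheng, D. 2026. Mechanisms of width scaling in normalized residual networks: The effective alignment dimension. arXiv:2607.24887.

# Supplementary Material

## A Problem Setup and Notation

**Normalization.** All our directions are positively homogeneous of degree one. For the analysis, we may therefore rescale the data so that the block covariance $\Gamma=\Sigma/k$ has trace one. Then $\tau_n=k/n$. Write

$$
Y_i=X_i-\mu,\qquad b=\|\mu\|^2,\qquad \lambda=\|\Gamma\|=1/d_{\rm eff},
$$

and choose a unit vector $e$ with $\mu=\sqrt b\,e$. Define

$$
\bar Y=\frac13\sum_{i=1}^3Y_i,\qquad V=\frac19\sum_{i=1}^3\|Y_i\|^2,\qquad f(v)=\frac{v^2}{b+v},\qquad Q=\mathbb Ef(V),
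$$

with $f(0)=0$. The function $f$ is increasing and convex, and $\mathbb EV=1/3$. Hence

$$
Q_0:=\frac1{9b+3}=f(1/3)\le Q\le\frac13 . \tag{4}
$$

**Reduction to blocks.** For a square-integrable function $s$ of the blocks, let

$$
G(s)=\mathbb E\Big\langle s,\sum_{i=1}^mY_i\Big\rangle .
$$

Blocks on which $s$ does not depend contribute zero. The leftover observations are independent of $s$, so

$$
\mathcal R\big(\bar\xi-\tfrac kn s\big)=\tau_n-\tau_n^2\big(2G(s)-\mathbb E\|s\|^2\big).
$$

Because $n\ge3k$, we have $9b+3\le(3n/k)(b+\tau_n)$. Thus, for $\kappa\ge0$,

$$
2G(s)-\mathbb E\|s\|^2\ge\kappa Q_0
\quad\Longrightarrow\quad
\mathcal R\big(\bar\xi-\tfrac kn s\big)\le\tau_n-\frac{\kappa k}{3n}\Delta_n . \tag{5}
$$

**A size criterion.** On the event $\mathcal N=\{V<b/144\}$, we have $\|Y_i\|\le\sqrt b/4$ for $i\le3$. There, $\frac34\sqrt b\le\|X_i\|\le\frac54\sqrt b$ and $\langle X_i,X_j\rangle\ge b/4$. Outside $\mathcal N$, we have $f(V)\ge V/145$. Consequently,

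$$
\Big(\|s\|^2\le CV\text{ always, and }\|s\|^2\le CV^2/b\text{ on }\mathcal N\Big)
\quad\Longrightarrow\quad \|s\|^2\le Cf(V). \tag{6}
$$

**Alignment moments.** We use the identity of Zhang et al. (2026, Theorem 1) in the form

$$
\mathbb E\langle X_1,X_2\rangle=b,\qquad
\operatorname{Var}\langle X_1,X_2\rangle=2\langle\mu,\Gamma\mu\rangle+\operatorname{tr}\Gamma^2\le(2b+1)\lambda . \tag{7}
$$

It holds in any separable Hilbert space, because $\langle\mu,Y_1\rangle$, $\langle\mu,Y_2\rangle$ and $\langle Y_1,Y_2\rangle$ are centered and uncorrelated.

## B Proof of Theorem 1

Write (1) as $s_{\rm al}=N/D$, and put

$$
D^+=\max\{D,b+V\},\qquad W=\mathbb E[V^2/D^+].
$$

**Lemma 5 (Alignment expansion).** We have $\|s_{\rm al}\|^2\le Cf(V)$ and $cQ\le W\le Q$. Moreover,

$$
\mathbb E\langle s_{\rm al},\bar Y\rangle\ge W-C\sqrt{\lambda QQ_0},\qquad
\mathbb E\|s_{\rm al}\|^2\le W+C\sqrt{\lambda QQ_0}.
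$$

*Proof.* Indices range over $\{1,2,3\}$, and implicit constants are absolute. When $V=0$ we have $s_{\rm al}=0$, so pointwise estimates are needed only for $V>0$.

**Step 1: the error scale.** Define

$$
\chi=\sum_{i\ne j}\Big(|\langle Y_i,Y_j\rangle|+\|Y_i\|\,|\langle e,Y_j\rangle|\Big),\qquad
\mathcal E=\frac{\chi V}{b+V}.
$$

Then $\chi\le CV$. By independence,

$$
\mathbb E\chi^2\le C\big(\operatorname{tr}\Gamma^2+\langle e,\Gamma e\rangle\big)\le C\lambda .
$$

If $b\le1$, use $\mathcal E\le\chi$ and $Q\ge Q_0\ge1/12$. If $b>1$, use $\mathcal E\le\sqrt{f(V)}\,\chi/\sqrt b$ and Cauchy–Schwarz. In both cases,

$$
\mathbb E\mathcal E\le C\sqrt{\lambda QQ_0}. \tag{8}
$$

**Step 2: the numerator.** Expanding the squares gives

$$
\hat\tau=V-\frac19\sum_{i<j}\langle Y_i,Y_j\rangle,\qquad
\|\bar Y\|^2=V+\frac29\sum_{i<j}\langle Y_i,Y_j\rangle .
$$

Both equal $V+O(\chi)$. Set

$$
y_i=Y_i-\bar Y,\qquad S=\sum_iy_i\otimes y_i,\qquad J=\frac16\big((\operatorname{tr}S)I-S\big),
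$$

so that $0\preceq J\preceq\hat\tau I$. We have

$$
A_i=b+2\langle\mu,\bar Y\rangle+\tfrac12\langle\mu,y_i\rangle+O(\chi).
$$

Since $\sum_iy_i=0$, it follows that

$$
N=J\mu+V\bar Y+O(\chi\sqrt V). \tag{9}
$$

The identity $\|\bar X\|^2=\hat\tau+\frac13\sum_iA_i$ gives $\|\bar X\|^2\le D$. Also $\hat\tau\le D$ and $|A_i|\le D$. Hence (1) gives $\|s_{\rm al}\|^2\le C\hat\tau\le CV$. On $\mathcal N$, we have $D\ge b/4$, and (9) gives $\|N\|\le CV\sqrt b$. By (6), $\|s_{\rm al}\|^2\le Cf(V)$.

**Step 3: the denominator.** Directly from the definitions,

$$
b+V\le D^+\le b+C(\sqrt{bV}+V). \tag{10}
$$

This proves $cQ\le W\le Q$.

Choose $i$ to maximize $\|Y_i\|$, so that $\|Y_i\|^2\ge3V$. For the other two indices $j,l$,

$$
|\langle e,Y_j\rangle|+|\langle e,Y_l\rangle|\le\chi/\sqrt{3V},
$$

and therefore $\langle X_j,X_l\rangle\ge b-\chi\sqrt{b/V}-\chi$. Together with $\hat\tau\ge V-\chi$, this yields

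$$
0\le1-\frac{D}{D^+}\le\frac{C\chi}{\sqrt{V(b+V)}} .
$$

Now $s_{\rm al}-N/D^+=(1-D/D^+)s_{\rm al}$, and $\|s_{\rm al}\|\le CV/\sqrt{b+V}$. With (9), we obtain

$$
s_{\rm al}=\frac{J\mu+V\bar Y}{D^+}+O\Big(\frac{\chi\sqrt V}{b+V}\Big). \tag{11}
$$

**Step 4: cancellation of skewness.** The quantity $\ell=\langle J\mu,\bar Y\rangle$ is a linear combination, with absolute coefficients, of monomials

$$
M=\langle Y_i,Y_j\rangle\langle\mu,Y_h\rangle .
$$

If only one $Y_i$ is nonzero, then $S=\frac23Y_i\otimes Y_i$ and $J\bar Y=0$. The monomials with $i=j=h$ therefore have coefficient zero.

For each remaining monomial, choose an index $l$ as follows. If $i=j$, take $l=h$. If $i\ne j$, take $l\in\{i,j\}\setminus\{h\}$. Then $M$ is linear in $Y_l$. With $V_l=V-\|Y_l\|^2/9$, both cases give

$$
|M|\le C\chi\sqrt{bV_l}. \tag{12}
$$

Assume $b>0$, since otherwise $\ell=0$. Let $D_l^+$ be $D^+$ evaluated after replacing $Y_l$ by zero. By (10),

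$$
D_l^+\ge b+V_l,\qquad |D^+-D_l^+|\le C(\sqrt{bV}+V).
$$

The variable $M/D_l^+$ is bounded by $C\chi$, so it is integrable. It has mean zero, because $Y_l$ is centered and independent of the other blocks. Moreover,

$$
\Big|\frac M{D^+}-\frac M{D_l^+}\Big|
\le C\chi\,\frac{bV+V\sqrt{bV_l}}{(b+V)(b+V_l)}\le C\mathcal E .
$$

Summing over the monomials gives

$$
|\mathbb E[\ell/D^+]|\le C\,\mathbb E\mathcal E. \tag{13}
$$

**Step 5: the two moments.** By (11),

$$
\langle s_{\rm al},\bar Y\rangle=\frac{\ell+V^2}{D^+}+O(\mathcal E).
$$

Together with (8) and (13), this proves the first inequality.

For the second, (12) gives $|\ell|\le C\chi(b+V)$. Thus

$$
\|J\mu+V\bar Y\|^2\le\hat\tau^2b+2V\ell+V^2\|\bar Y\|^2\le(b+V)(V^2+C\chi V).
$$

Squaring (11) and using $D^+\ge b+V$ gives $\|s_{\rm al}\|^2\le V^2/D^++C\mathcal E$. Apply (8). ∎

*Proof of Theorem 1.* By Lemma 5 and $Q_0\le Q\le CW$,

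$$
2\,\mathbb E\langle s_{\rm al},\bar Y\rangle-\mathbb E\|s_{\rm al}\|^2\ge(1-C\sqrt\lambda)W .
$$

Next,

$$
D^+\le b+V+C\chi+\max_{i<j}|\langle X_i,X_j\rangle-b|.
$$

By (7), $\mathbb ED^+\le(b+\frac13)(1+C\sqrt\lambda)$. Cauchy–Schwarz then gives

$$
W\ge\frac{(\mathbb EV)^2}{\mathbb ED^+}\ge\frac{Q_0}{1+C\sqrt\lambda}.
$$

For $\lambda$ below an absolute constant, (5) therefore applies with $s=3s_{\rm al}$ and $\kappa=9(1-C\sqrt\lambda)$. ∎

## C Proof of Theorem 2

For $T>0$, let

$$
\omega_T=\mathbb E\big[\|Y_1\|^2\mathbf 1\{\|Y_1\|>T\}\big]\le1
$$

be the variance carried by large deviations.

### C.1 The Triangle Direction

**Lemma 6 (Triangle inequality for alignment).** For any vectors $x_1,x_2,x_3$, with the convention $0/0=0$,

$$
\sum_{\rm cyclic}\langle\psi(x_1,x_2),x_1-x_3\rangle
\ge\frac{\det(\langle x_i,x_j\rangle)_{i,j\le3}}{\max_i\|x_i\|^4}.
$$

*Proof.* The vector $\psi(x,x')$ is orthogonal to $x-x'$, so both sides vanish for collinear points. Otherwise, let $\mathcal T$ be the triangle with these vertices. Let $A$ be its area, and let $h$ be the distance from the origin to its plane.

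For $\eta>0$, consider the field $F_\eta(z)=z/(\|z\|^2+\eta)$. Its tangential part has divergence

$$
\frac{2(h^2+\eta)}{(\|z\|^2+\eta)^2}
$$

within the plane. For an edge $[x,x']$, let $p$ be the point of its line nearest the origin, and define

$$
\psi_\eta(x,x')=\|x-x'\|\,p\int_{[x,x']}\frac{|dz|}{\|z\|^2+\eta}.
$$

If $p\ne0$, the integral tends to $\theta/\|p\|$ as $\eta\downarrow0$. If $p=0$, both $\psi_\eta$ and $\psi$ vanish. Hence $\psi_\eta\to\psi$ in every case.

Let $\nu$ be the outward unit normal to $[x_1,x_2]$ within the plane. The component of $x_1-x_3$ orthogonal to that edge is $2A\nu/\|x_1-x_2\|$. Along the edge, $\langle z,\nu\rangle=\langle p,\nu\rangle$. Therefore

$$
\langle\psi_\eta(x_1,x_2),x_1-x_3\rangle=2A\int_{[x_1,x_2]}\langle F_\eta,\nu\rangle\,|dz| .
$$

Summing over the edges and applying the divergence theorem gives

$$
\sum_{\rm cyclic}\langle\psi_\eta(x_1,x_2),x_1-x_3\rangle
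=4A\int_{\mathcal T}\frac{h^2+\eta}{(\|z\|^2+\eta)^2}
\ge\frac{4A^2h^2}{(\max_i\|x_i\|^2+\eta)^2}.
$$

The Gram determinant equals $(2Ah)^2$. Let $\eta\downarrow0$. ∎

**Lemma 7.** For every $P$, we have $\mathbb E\|s_\triangle\|^2\le CQ$ and $G(s_\triangle)\ge0$. If $\delta\in(0,1)$, $T^2\ge2/\delta$ and $\omega_T\le\gamma(P)-2\delta$, then

$$
G(s_\triangle)\ge c\,\delta^3T^{-4}Q_0 .
$$

*Proof.* The angle in (2) satisfies $\theta\le\pi\min\{1,\|x-x'\|/\|x\|\}$. Indeed, $\|x-x'\|\ge\|x\|\sin\theta$ for acute angles, and $\|x-x'\|\ge\|x\|$ otherwise. Criterion (6) gives the size bound.

By independence and the symmetry of $\psi$,

$$
G(s_\triangle)=2\,\mathbb E\langle\psi(X_1,X_2),X_1-X_3\rangle .
$$

Exchangeability and Lemma 6 now give

$$
G(s_\triangle)\ge\frac23\,\mathbb E\,\frac{\det(\langle X_i,X_j\rangle)_{i,j\le3}}{\max_{i\le3}\|X_i\|^4}\ge0. \tag{14}
$$

Let $I_i=\mathbf 1\{\|Y_i\|\le T\}$. Then $\mathbb EI_i\ge1/2$. Because $Y_i$ is centered, $\|\mathbb E[Y_iI_i]\|\le1/T$.

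Let $\Pi$ project onto the orthogonal complement of a fixed subspace of dimension at most two. Then $\mathbb E\|\Pi Y_i\|^2\ge\gamma(P)$, and so

$$
\mathbb E\big[\|\Pi X_i\|^2I_i\big]
\ge\gamma(P)-\omega_T+\frac12\|\Pi\mu\|^2-\frac2T\|\Pi\mu\|
\ge2\delta-\frac2{T^2}\ge\delta. \tag{15}
$$

Since also $\|X_1\|^2\ge b/2-\|Y_1\|^2$, we have

$$
\mathbb E[\|X_1\|^2I_1]\ge\max\{\delta,b/4-1\}\ge\delta(1+b)/9 .
$$

The Gram determinant factors as

$$
\|X_1\|^2\,\operatorname{dist}(X_2,\operatorname{span}X_1)^2\,\operatorname{dist}(X_3,\operatorname{span}\{X_1,X_2\})^2 .
$$

Multiply it by $I_1I_2I_3$ and integrate over $X_3$, then $X_2$, then $X_1$. By (15), the expectation is at least $\delta^3(1+b)/9$. When $I_1I_2I_3=1$, the denominator in (14) is at most $4T^4(1+b)^2$. The claim follows from (4). ∎

### C.2 The Outlier Direction

**Lemma 8.** Let $L\ge8$ be an integer, and let $(m,\vartheta)$ be either $(3,1/3)$ or $(L^2+1,0)$. There is a direction $s_{\rm out}$, computed from $m$ blocks and depending only on $L$, such that

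$$
\mathbb E\|s_{\rm out}\|^2\le CQ,\qquad G(s_{\rm out})\ge-CQ_0-CQ/L .
$$

If $T\ge L^3\sqrt{1+b}$, then also

$$
G(s_{\rm out})\ge\omega_T-\vartheta\lambda-C/L .
$$

*Proof.* The event $\|X_1\|>L\|X_2\|$ is disjoint from $\mathcal N$, and it implies $\|X_1\|\le2\|X_1-X_2\|$. By (6),

$$
\mathbb E\big[\|X_1\|^2\mathbf 1\{\|X_1\|>L\|X_2\|\}\big]\le CQ. \tag{16}
$$

If $T\ge L^3\sqrt{1+b}$, then on $\{\|Y_1\|>T\}$ the triangle inequality and Markov's inequality give

$$
\|X_1\|\ge(1-L^{-3})\|Y_1\|,\qquad
\Pr\big(\|X_2\|\ge\|X_1\|/L\mid X_1\big)\le4L^{-4}. \tag{17}
$$

**Three blocks.** Use (3). Its size bound follows from (16). Put

$$
\beta=1-\frac2L,\qquad q(\rho)=\Pr(\|X_2\|<\rho/L),\qquad g(\rho)=\beta\rho^2-3\sqrt b\,\rho .
$$

On the event in (3), we have $\langle X_1,X_1+X_2+X_3-3\mu\rangle\ge g(\|X_1\|)$. Hence

$$
G(s_{\rm out})\ge\mathbb E\big[q(\|X_1\|)^2g(\|X_1\|)\big].
$$

Let $H$ be the expectation of the negative part of this integrand. It is zero if $b=0$, so suppose $b>0$. Set

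$$
\eta=\frac3{L-2}\le\frac12,\qquad q_0=\Pr(\|X_1\|<\eta\sqrt b).
$$

If $g(\rho)<0$, then $\rho<3\sqrt b/\beta$, and so $q(\rho)\le q_0$. Moreover, $g\ge-9b/(4\beta)$ everywhere, and $g(\rho)\ge-3\eta b$ for $\rho<\eta\sqrt b$. Thus

$$
H\le q_0^2\,b\Big[\frac{9(1-q_0)}{4\beta}+3\eta\Big].
$$

The event $\|X_1\|<\eta\sqrt b$ forces $\langle e,Y_1\rangle<-(1-\eta)\sqrt b$. Cantelli's inequality gives

$$
q_0\le\frac{\lambda}{\lambda+(1-\eta)^2b},
$$

or equivalently $(1-\eta)^2q_0b\le(1-q_0)\lambda$. Consequently,

$$
H\le\frac{\lambda q_0(1-q_0)}{(1-\eta)^2}\Big[\frac{9(1-q_0)}{4\beta}+3\eta\Big].
$$

Since $q_0(1-q_0)^2\le4/27$, this yields $H\le\lambda/3+C/L$. It also yields $H\le Cq_0\le C/(1+b)\le CQ_0$.

When $T\ge L^3\sqrt{1+b}$, (17) shows that the positive part has expectation at least $(1-C/L)\omega_T$. Both lower bounds follow.

**Many blocks.** Let $m=L^2+1$. Among $X_1,\dots,X_{m-1}$, let $X^*$ and $X^{**}$ have the largest and second largest norms $\rho_1\ge\rho_2$, with ties broken by index. Define

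$$
\phi(x)=x\,\mathbf 1\{\|x\|>L\|X_m\|\},\qquad
\mathcal O=\{\rho_1>L\|X_m\|\},\qquad
s_{\rm out}=\phi(X^*)/L^2 .
$$

Summing (16) over the first $m-1$ blocks gives

$$
\mathbb E[\rho_1^2\mathbf 1_{\mathcal O}]\le CL^2Q, \tag{18}
$$

which proves the size bound.

On $\mathcal O$, either $\|X_m\|<\sqrt b/2$ or $b\le4\rho_1^2/L^2$. The first alternative implies $b\le Cf(\|Y_m\|^2/9)$. Together with (18), this gives

$$
b\Pr(\mathcal O)\le CQ. \tag{19}
$$

For $j<m$, let $X^{*,-j}$ be the maximizer computed without $X_j$. Independence gives $\mathbb E\langle\phi(X^{*,-j}),Y_j\rangle=0$. Removing $X_j$ changes the maximizer only if $j$ is the maximizing index. Therefore

$$
\begin{aligned}
L^2G(s_{\rm out})
&=\mathbb E\langle\phi(X^*)-\phi(X^{**}),X^*-\mu\rangle+\mathbb E\langle\phi(X^*),X_m-\mu\rangle\\
&\ge\mathbb E\Big[\mathbf 1_{\mathcal O}\Big(\rho_1(\rho_1-\rho_2)-\frac{\rho_1^2}{L}-3\sqrt b\,\rho_1\Big)\Big].
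\end{aligned}
$$

Using $3\sqrt b\,\rho_1\le\rho_1^2/L+9Lb/4$ with (18) and (19), we get

$$
G(s_{\rm out})\ge L^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal O}\,\rho_1(\rho_1-\rho_2)\big]-CQ/L. \tag{20}
$$

The expectation is nonnegative, which proves the first lower bound.

For the second, consider the $L^2$ disjoint events

$$
\{\|Y_j\|>T,\ \|X_i\|<\|X_j\|/L\text{ for all }i\ne j\},\qquad j<m .
$$

Each is contained in $\mathcal O$ and gives $\rho_1(\rho_1-\rho_2)\ge(1-1/L)\|X_j\|^2$. Given $X_j$ with $\|Y_j\|>T$, the corresponding event has probability at least $1-4L^{-2}$, by (17) and a union bound. The first term in (20) is therefore at least $(1-C/L)\omega_T$. Since $Q\le1/3$, the claim follows. ∎

### C.3 Combining the Directions

*Proof of Theorem 2.* For part (a), take $\vartheta=1/3$ and $4\delta=1-7/(3r)$. For part (b), take $\vartheta=0$ and $4\delta=\gamma$. In both cases, every law under consideration satisfies

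$$
\gamma(P)\ge\vartheta\lambda+4\delta. \tag{21}
$$

By Lemma 5, $\lambda\le1$, and the arithmetic–geometric mean inequality, there are absolute constants $c_0\le1\le C_0$ with

$$
G(s_{\rm al})\ge c_0Q-C_0Q_0. \tag{22}
$$

Enlarge $C_0$ so that it also serves as the constant in Lemma 8. Choose

$$
\epsilon=\frac{\delta}{C_0},\qquad
L=\Big\lceil\frac{8C_0}{c_0\epsilon}\Big\rceil,\qquad
B=\frac{72C_0}{c_0\epsilon\delta},\qquad
T=L^3\sqrt{1+B}.
$$

Then $T^2\ge2/\delta$. Use $m=3$ blocks in part (a), and $m=L^2+1\le C\gamma^{-2}$ blocks in part (b).

Choose $K=C\delta^{-3}T^4\ge1$ so that the quantitative bound in Lemma 7, when it applies, gives $KG(s_\triangle)\ge2C_0Q_0$. All these parameters depend only on $\delta$. Set

$$
s=\epsilon s_{\rm al}+s_{\rm out}+Ks_\triangle .
$$

By (22) and Lemma 8,

$$
G(s)\ge\tfrac34c_0\epsilon Q-2C_0Q_0+KG(s_\triangle). \tag{23}
$$

We claim that

$$
G(s)\ge\tfrac12c_0\epsilon Q. \tag{24}
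$$

**Case 1: $\omega_T\le\gamma(P)-2\delta$.** Lemma 7 applies, and (23) gives (24).

In the remaining cases, (21) gives $\omega_T>\vartheta\lambda+2\delta$. For the triangle direction we use only $G(s_\triangle)\ge0$.

**Case 2: $b\le B$.** Here $T\ge L^3\sqrt{1+b}$, so Lemma 8 gives $G(s_{\rm out})\ge2\delta-C_0/L\ge\delta$. By (22), $\epsilon G(s_{\rm al})\ge c_0\epsilon Q-\delta$. Adding the two bounds proves (24).

**Case 3: $b>B$.** Since $V\ge\|Y_1\|^2/9$ and $T^2\ge B$,

$$
Q\ge\frac{\omega_T}{81}\cdot\frac{T^2}{b+T^2}
\ge\frac{2\delta}{81}\cdot\frac{B}{b+B}
\ge\frac{\delta B}{81b}
\ge\frac{\delta B}{9}Q_0 .
$$

The choice of $B$ gives $2C_0Q_0\le c_0\epsilon Q/4$. Again (23) proves (24).

Finally, Lemmas 5, 7 and 8 give $\mathbb E\|s\|^2\le C_1K^2Q$ for an absolute constant $C_1$. With $a=c_0\epsilon/(2C_1K^2)$,

$$
2G(as)-\mathbb E\|as\|^2\ge\tfrac12ac_0\epsilon Q\ge\tfrac12ac_0\epsilon Q_0 .
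$$

By (5) and $k/n\ge1/(2m)$, the estimator $\hat\mu=\bar\xi-(k/n)as$ satisfies

$$
\mathcal R(\hat\mu)\le\tau_n-\frac{ac_0\epsilon}{12m}\,\Delta_n .
$$

The coefficient depends only on $r$ in part (a), and only on $\gamma$ in part (b). ∎

## D Proof of Theorem 3

**Sufficiency.** Every $P\in\mathcal I_d$ has $d_{\rm eff}=d$. For $d\ge3$ and $n\ge3$, apply Theorem 2(a) with $r=3$.

**Necessity of three dimensions.** For $d\le2$, the sample mean is admissible under squared loss in the family $\{N(\mu,I_d):\mu\in\mathbb R^d\}$ (Blyth 1951; Stein 1956). This family lies in $\mathcal I_d$, so no estimator is strictly better throughout $\mathcal I_d$.

**Necessity of three observations.** Let $n\le2$, and suppose that $\hat\mu=\bar\xi+g$ has risk at most that of $\bar\xi$ throughout $\mathcal I_d$.

Fix any $d$-dimensional cube, with side length $u>0$, and one of its vertices $x$. Let $x+v_1,\dots,x+v_d$ be the adjacent vertices, and put $w=d^{-1}\sum_jv_j$. For small $\varepsilon>0$, define

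$$
P_\varepsilon=(1-\varepsilon-\varepsilon^2)\,\delta_x+\frac\varepsilon d\sum_{j=1}^d\delta_{x+v_j}+\frac{\varepsilon^2}{2}(\delta_{x+w}+\delta_{x-w}).
$$

Its mean is $x+\varepsilon w$, and its covariance is exactly $(\varepsilon u^2/d)I$. Thus $P_\varepsilon\in\mathcal I_d$. The excess risk

$$
\mathbb E\big[\|g\|^2+2\langle g,\bar\xi-x-\varepsilon w\rangle\big]
$$

is a polynomial in $\varepsilon$ that is nonpositive for small $\varepsilon>0$.

Its constant term is $\|g(x,\dots,x)\|^2$, which must vanish. Since $x$ is arbitrary, this settles $n=1$.

For $n=2$, the sample $(x,x)$ now contributes nothing. The linear coefficient must be nonpositive, so

$$
\sum_{x'\text{ adjacent to }x}\Big(\|g(x,x')\|^2+\|g(x',x)\|^2+\langle g(x,x')+g(x',x),\,x'-x\rangle\Big)\le0 .
$$

Sum this inequality over all vertices $x$ of the cube. Each edge appears once from each endpoint, so the inner products cancel. Only squared norms remain, and $g$ therefore vanishes on every edge in both orders.

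Any two distinct points are adjacent vertices of some cube. Hence $g\equiv0$. ∎
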